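# Sharp Convergence and a Provable Benefit of Geometric Tempering for Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Tempered Langevin dynamics follows the geometric means of a proposal and a target. Chehab, Korba, Stromme and Vacher bounded its Kullback–Leibler error in terms of log-Sobolev constants along this path, for smooth and dissipative potentials. We strengthen their theorem in two ways. Under log-Sobolev inequalities, we prove a bound that is quadratic rather than linear in the lag of the schedule, needs neither global smoothness nor dissipativity, and is attained for every schedule. We then show that Poincaré inequalities suffice.

If the spectral gaps along the path are at least $\gamma$ and the log-likelihood ratio has variance at most $\sigma^2$, precision $\epsilon\ge e^{-c\sigma^2}$ is reached in time $O(\gamma^{-1}\sigma\sqrt{\log(\sigma/\epsilon)})$. An example in $\mathbb R^4$ shows that no schedule does better, including the logarithm. On that example, Langevin dynamics without tempering needs time of order $\sigma^2/\gamma$.

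## 1 Introduction

A common way to sample from $\pi\propto e^{-V_\pi}$ is to start from a simpler law $\nu\propto e^{-V_\nu}$ and move through the distributions $\mu_\beta\propto\nu^{1-\beta}\pi^\beta$. With Langevin dynamics as the sampler and a non-decreasing schedule $\lambda_t\in[0,1]$, this gives

$$dX_t=-\big((1-\lambda_t)\nabla V_\nu+\lambda_t\nabla V_\pi\big)(X_t)\,dt+\sqrt2\,dW_t,\qquad X_t\sim p_t.\tag{1}$$

For dissipative potentials with Lipschitz gradients, Chehab, Korba, Stromme and Vacher [1, Theorem 1] proved

$$\mathrm{KL}(p_t,\pi)\le e^{-2\int_0^t\alpha}\,\mathrm{KL}(p_0,\mu_{\lambda_0})+A(1-\lambda_t)+A\int_0^t\dot\lambda_s\,e^{-2\int_s^t\alpha}\,ds.\tag{2}$$

Here $\alpha_s$ is the inverse log-Sobolev constant of $\mu_{\lambda_s}$, and $A$ is recalled in Section 3. We ask what the correct dependence on the schedule is, whether log-Sobolev inequalities are needed, and whether tempering can improve the worst-case convergence time.

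**Contributions.** Our answers involve a bound $\sigma^2$ on the variance of $\log(\pi/\nu)$ along the path.

1. Theorem 1 compares $p_t$ with the equilibrium law at a lagging temperature. Started from $\nu$, this bound is never worse than (2). Its explicit form is attained for every schedule, in KL and in every Rényi divergence of order above one. Theorem 4 is the discrete-time version in KL.
2. Theorem 3 replaces log-Sobolev constants by Poincaré constants. It covers targets with no log-Sobolev inequality.
3. Theorem 8 gives a matching lower bound for all schedules. Under Poincaré inequalities, the optimal worst-case time to fixed precision is therefore $\Theta(\sigma\sqrt{\log\sigma}/\gamma)$, against $\Omega(\sigma^2/\gamma)$ without tempering.

**Organization.** Section 2 collects standard facts. The upper bounds are stated in Section 3 and applied in Section 4. Section 5 shows that they are sharp. The longer proofs are in the appendix.

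**Related work.** Habring and Zach [2] extend (2) to general paths under smoothness, dissipativity and log-Sobolev assumptions. Crucinio and Pathiraja [3] obtain, for strongly log-concave pairs, a bound whose rate depends only on the target. Both bounds are linear in the lag. Xin, Zhan and Zhang [4] prove Rényi tracking bounds under log-Sobolev inequalities, which can already give a quadratic dependence on the speed of a slow schedule. What Theorem 1 adds is the comparison principle and exactness for all schedules. Its Rényi part refines their method of trading Hölder's inequality against hypercontractivity, which builds on [5].

Other analyses use the Wasserstein velocity of the path [6, 7]. Estimating the action in [6] by a Poincaré inequality gives $\mathrm{KL}(\pi,p_T)\lesssim\sigma^2/(\gamma T)$, which is small only for $T\gtrsim\sigma^2/\gamma$. Tracking in $L^2$ through spectral gaps goes back to Holley and Stroock [8], for bounded energies. See [9] for a recent adiabatic theorem for Markov chains.

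For a tailored staircase and in total variation, the time $\sigma\sqrt{\log\sigma}/\gamma$ can also be reached by the classical warm-start argument used, for example, in [10]. Theorem 3 treats general schedules in KL, with a quadratic leading term. We know of no earlier matching lower bound. The local variance of the energy is also central to the theory of thermodynamic length [11].

**Notation.** We write $\mathrm{FD}(p,\mu)=\mathbb E_p\|\nabla\log(p/\mu)\|^2$ and $R_q(p,\mu)=\frac1{q-1}\log\int(p/\mu)^q\,d\mu$. The letters $c,C$ denote positive universal constants, and $G$ is a standard normal variable.

## 2 Background

**Functional inequalities.** Let $C_P(\mu)$ and $C_{LS}(\mu)$ be the best constants in
$$\mathrm{Var}_\mu f\le C_P\,\mathbb E_\mu\|\nabla f\|^2,\qquad \mathrm{ent}_\mu(f^2)\le2C_{LS}\,\mathbb E_\mu\|\nabla f\|^2.$$
One always has $C_P\le C_{LS}$.

**Langevin dynamics.** The diffusion with a fixed target $\mu$ does not explode. It sends $p_0=f\mu$ to $p_t=(P_tf)\mu$, where $P_t$ is the symmetric Markov semigroup of the form $\mathbb E_\mu\|\nabla f\|^2$. For $0\le\alpha\le1/C_{LS}(\mu)$ and $0\le\gamma\le1/C_P(\mu)$, the following hold [12].

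- **(F1)** $\mathrm{KL}(p_t,\mu)=\mathrm{KL}(p_0,\mu)-\int_0^t\mathrm{FD}(p_s,\mu)\,ds\le e^{-2\alpha t}\,\mathrm{KL}(p_0,\mu)$.
- **(F2)** $\|P_tf\|_{L^{q'}(\mu)}\le\|f\|_{L^q(\mu)}$ whenever $0<q'-1\le(q-1)e^{2\alpha t}$.
- **(F3)** $\mathrm{Var}_\mu(P_tf)\le e^{-2\gamma t}\,\mathrm{Var}_\mu f$.

**Geometric tempering.** Put $\ell=\log(\pi/\nu)$ and $\psi(\beta)=\log\mathbb E_\nu e^{\beta\ell}$. Then $\mu_\beta=e^{\beta\ell-\psi(\beta)}\nu$ is defined whenever $\psi(\beta)<\infty$, which may include negative $\beta$. Set
$$I(\beta):=\psi''(\beta)=\mathrm{Var}_{\mu_\beta}(\ell).$$
Taylor's formula gives
$$\mathrm{KL}(\mu_\eta,\mu_\lambda)=\int_\eta^\lambda(\lambda-\beta)I(\beta)\,d\beta.\tag{3}$$
An upper bound on $I$ "on $[\eta,1]$" means that $\psi(\eta)<\infty$ and that the bound holds on $(\eta,1)$.

## 3 Sharp convergence rates for tempered Langevin dynamics

The first assumption is in force throughout.

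**Assumption 1 (Regularity).** We have $\nu\ne\pi$, and both potentials have locally Lipschitz gradients. The schedule is non-decreasing and locally absolutely continuous, and (1) does not explode.

Non-explosion is automatic for globally Lipschitz gradients. We fix locally integrable functions
$$0\le\alpha_t\le1/C_{LS}(\mu_{\lambda_t}),\qquad0\le\gamma_t\le1/C_P(\mu_{\lambda_t}),$$
and define the *lag* of the schedule by
$$H_t:=1-\lambda_t+\int_0^t\dot\lambda_s\,e^{-\int_s^t\alpha}\,ds.$$

The second assumption is that of [1]. Only Propositions 2 and 6 use it.

**Assumption 2 (Smoothness and dissipativity).** For $\star\in\{\nu,\pi\}$, the map $\nabla V_\star$ is $L_\star$-Lipschitz and $\langle\nabla V_\star(x),x\rangle\ge a_\star\|x\|^2-b_\star$, with $a_\star,b_\star>0$.

With $L=L_\nu+L_\pi$ and $D=(d+b_\nu+b_\pi)/(a_\nu\wedge a_\pi)$, the constant in (2) is $A=2L(2D+\mathbb E_{p_0}\|x\|^2)$.

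**Theorem 1 (Continuous time, log-Sobolev).**

*(i) Let $\eta_0\le\lambda_0$, and let $\bar I$ be a positive Lipschitz function with $I\le\bar I$ on $[\eta_0,1]$. Put $B(\eta,\lambda)=\int_\eta^\lambda(\lambda-\beta)\bar I(\beta)\,d\beta$. If $\mathrm{KL}(p_0,\mu_{\lambda_0})\le B(\eta_0,\lambda_0)$, then*
$$\mathrm{KL}(p_t,\pi)\le B(\eta_t,1),\qquad\text{where}\quad\dot\eta_t=\frac{2\alpha_t\,B(\eta_t,\lambda_t)}{(\lambda_t-\eta_t)\,\bar I(\eta_t)}.\tag{4}$$
*The quotient is read as zero when $\eta_t=\lambda_t$.*

*(ii) Let $K_0=\mathrm{KL}(p_0,\mu_{\lambda_0})$. If $I\le\sigma^2$ on $[\lambda_0-\sqrt{2K_0}/\sigma,1]$, then*
$$\sqrt{\mathrm{KL}(p_t,\pi)}\le e^{-\int_0^t\alpha}\sqrt{K_0}+\frac\sigma{\sqrt2}H_t.\tag{5}$$

*(iii) If $p_0=\nu$, $q>1$ and $I\le\sigma^2$ on $[1-q,1]$, then*
$$R_q(p_t,\pi)\le\frac{q\sigma^2}2\Big(\lambda_0e^{-\int_0^t\alpha}+H_t\Big)^2.\tag{6}$$

The proof is in Appendix A. When $p_0=\nu$, formula (3) shows that (5) only needs $I\le\sigma^2$ on $[0,1]$. Under Assumption 2, $\psi$ is finite on a neighbourhood of $[0,1]$. The hypothesis of (ii) then holds for any $K_0<\infty$ once $\sigma$ is large enough.

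With $\bar I=I$, part (i) says that $p_t$ is at least as close to $\pi$ as $\mu_{\eta_t}$ is. This implies (2), with a constant no larger than $A$.

**Proposition 2.** *Under Assumption 2, let $p_0=\nu$, $\eta_0=0$ and $\bar I=I$. Then $B(\eta_t,1)=\mathrm{KL}(\mu_{\eta_t},\pi)$ is at most the right side of (2) with $A$ replaced by*
$$J:=\mathrm{KL}(\nu,\pi)+\mathrm{KL}(\pi,\nu)\le A.$$
*Moreover, $I\le A^2$ on $[0,1]$.*

We next remove the log-Sobolev inequalities.

**Theorem 3 (Continuous time, Poincaré).** *Let $\kappa\ge2$ and suppose $I\le\sigma^2$ on $[-\kappa/\sigma,1]$. Let $p_0=\nu$, $\lambda_0=0$ and $\lambda_T=1$, and define*
$$y(t)=\sigma\int_0^t\dot\lambda_s\exp\Big(\frac{\kappa\sigma}2(\lambda_t-\lambda_s)-\int_s^t\gamma\Big)ds.$$
*Then*
$$\mathrm{KL}(p_T,\pi)\le y(T)^2+\Big(1\vee\max_{t\le T}y(t)\Big)(1+\sigma)^3e^{-\kappa^2/8}.\tag{7}$$
*In particular, if $\kappa\sigma\dot\lambda_t\le\gamma_t$ almost everywhere, then*
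$$\mathrm{KL}(p_T,\pi)\le\sigma^2\Big(\int_0^T\dot\lambda_s\,e^{-\frac12\int_s^T\gamma}\,ds\Big)^2+(1+\sigma)^3e^{-\kappa^2/8}.\tag{8}$$

The obstacle to an $L^2$ argument is that $\ell$ is unbounded. In Appendix B we gradually discard mass where $\ell$ lies more than $\kappa\sigma$ below its mean. The spectral gap controls what remains, and a Rényi bound controls the cost of what was discarded.

Finally, for a non-decreasing sequence $(\lambda_k)$ in $[0,1]$ and independent $\xi_k\sim\mathcal N(0,\mathrm I_d)$, consider
$$X_k=X_{k-1}+h_k\nabla\log\mu_{\lambda_k}(X_{k-1})+\sqrt{2h_k}\,\xi_k,\qquad X_k\sim p_k.$$

**Theorem 4 (Discrete time).** *Suppose $\nabla\log\mu_{\lambda_j}$ is $L_j$-Lipschitz, $\alpha_j\le1/C_{LS}(\mu_{\lambda_j})$ and $0<h_j\le\alpha_j/(4L_j^2)$. Define*
$$E_0=\mathrm{KL}(p_0,\mu_{\lambda_0}),\qquad E_j=e^{-\alpha_jh_j}E_{j-1}+6dh_j^2L_j^2.$$
*If $I\le\sigma^2$ on $[\lambda_0-\max_{j\le k}\sqrt{2E_j}/\sigma,1]$, then*
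$$\sqrt{\mathrm{KL}(p_k,\pi)}\le\sqrt{E_k}+\frac\sigma{\sqrt2}\Big(1-\lambda_k+\sum_{i=1}^k(\lambda_i-\lambda_{i-1})\,e^{-\frac12\sum_{j=i}^k\alpha_jh_j}\Big).$$

The quantity $E_k$ is exactly the sum of the initialization and discretization terms in [1, Theorem 3]. The tempering terms now enter quadratically, and dissipativity is not needed.

## 4 Analysis and optimization of the bounds

### 4.1 Linear schedules

Take $p_0=\nu$, $\lambda_t=t/T$ and $\alpha_t\equiv\alpha$. Then (2) gives $A/(2\alpha T)$, while (5) gives $\sigma^2/(2\alpha^2T^2)$. In discrete time, with $h\asymp\alpha\epsilon/(dL^2)$, the number of steps to precision $\epsilon$ changes from order $A'dL^2/(\alpha^2\epsilon^2)$ to order $\sigma dL^2/(\alpha^2\epsilon^{3/2})$. Here $A'$ is the discrete analogue of $A$ in [1].

Poincaré inequalities give the same leading order.

**Corollary 5.** *Let $0<\epsilon\le1$ and $\kappa^2=8\log(2(1+\sigma)^3/\epsilon)$. Suppose $p_0=\nu$, $I\le\sigma^2$ on $[-\kappa/\sigma,1]$, and $C_P(\mu_\beta)\le1/\gamma$ for $\beta\in[0,1]$.*

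*(i) If $\lambda_t=t/T$ and $T\ge\kappa\sigma/\gamma$, then $\mathrm{KL}(p_T,\pi)\le4\sigma^2/(\gamma T)^2+\epsilon/2$.*

*(ii) If $\lambda_t=\min(1,\gamma t/(\kappa\sigma))$ and $T\ge(\kappa\sigma+\log(2/\epsilon))/\gamma$, then $\mathrm{KL}(p_T,\pi)\le\epsilon$.*

*Proof.* Both parts follow from (8). In (ii), the first term of (8) is at most $4/\kappa^2\le1$ when the schedule reaches one, and then decays at rate $\gamma$. ∎

For example, take $\nu=\mathcal N(0,\mathrm I_d)$ and $V_\pi(x)=\sum_i\sqrt{1+x_i^2}$. Then $C_{LS}(\pi)=\infty$, and (2) does not apply. The path consists of products of one-dimensional log-concave laws with bounded variance, so $\gamma\ge c$. Also $I\le Cd$ on $[-1,1]$. Any fixed precision is therefore reached in time $O(\sqrt{d\log d})$ as $d\to\infty$.

### 4.2 Using only the constant of the target

Intermediate constants can be exponentially worse than those of the endpoints [1]. Under Assumption 2, a quadratic bound holds without them.

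**Proposition 6.** *Under Assumption 2, let $0<\alpha\le1/C_{LS}(\pi)$. Then*
$$\sqrt{\mathrm{KL}(p_t,\pi)}\le e^{-\alpha t}\sqrt{\mathrm{KL}(p_0,\pi)}+\sqrt{\frac{LA}{2\alpha}}\Big(1-\lambda_t+\int_0^t\dot\lambda_s\,e^{-\alpha(t-s)}ds\Big).$$

As in [3], the proof differentiates $\mathrm{KL}(p_t,\pi)$ directly. Compared with [3, Proposition 1], strong log-concavity is removed, and the rate for the linear schedule improves from $T^{-1}$ to $T^{-2}$.

## 5 Matching lower bounds for tempered Langevin dynamics

**Setup.** In this section $p_0=\nu$. *Vanilla Langevin* is the schedule $\lambda\equiv1$.

**Gaussian target.** The constants in Theorem 1 cannot be improved for any schedule.

**Proposition 7.** *Let $\nu=\mathcal N(0,\alpha^{-1}\mathrm I_d)$, $\pi=\mathcal N(m,\alpha^{-1}\mathrm I_d)$, $\sigma^2=\alpha\|m\|^2$ and $\alpha_t\equiv\alpha$. Then (5) and (6) are equalities for all schedules, times and orders.*

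*Proof.* Here $I\equiv\sigma^2$ and $C_{LS}(\mu_\beta)=1/\alpha$. Solving (1) gives $p_t=\mu_{\eta_t}$, with $\dot\eta=\alpha(\lambda-\eta)$ and $\eta_0=0$. Hence $1-\eta_t=\lambda_0e^{-\alpha t}+H_t$ and $R_q(p_t,\pi)=q\sigma^2(1-\eta_t)^2/2$. The case $q=1$ is KL, and $K_0=\sigma^2\lambda_0^2/2$. ∎

Thus, under a uniform log-Sobolev bound, vanilla Langevin has the best worst-case error. With Poincaré inequalities the conclusion changes.

**Helicoidal target.** The next pair is concentrated near a surface whose winding slows down particles that fall behind.

**Theorem 8.** *For every $\sigma\ge C$ and $\gamma>0$, there are smooth positive densities $\nu,\pi$ on $\mathbb R^4$ with $I(\beta)=\sigma^2$ and $C_P(\mu_\beta)\le1/\gamma$ for all $\beta\in\mathbb R$, such that (1) never explodes and the following hold for $0<T\le c\sigma^2/\gamma$.*

*(i) Every non-decreasing schedule, absolutely continuous or piecewise constant, satisfies*
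$$\mathrm{KL}(p_T,\pi)\ge c\sigma^2\exp\big(-C(\gamma T/\sigma)^2\big).$$

*(ii) Vanilla Langevin satisfies $\mathrm{KL}(p_T,\pi)\ge c\sigma^2$.*

The proof is in Appendix D. Part (i) shows that a remainder of the form $\mathrm{poly}(\sigma)e^{-\Theta(\kappa^2)}$ must appear in (8).

Consider now all pairs with $I\le\sigma^2$ on $[-1,1]$ and $C_P(\mu_\beta)\le1/\gamma$ on $[0,1]$, for which Assumption 1 holds with every schedule. Let $T^*$ be the supremum, over these pairs, of the time that the best schedule for the pair needs to achieve $\mathrm{KL}(p_T,\pi)\le\epsilon$.

**Corollary 9.** *For $\sigma\ge C$ and $e^{-c\sigma^2}\le\epsilon\le1$,*
$$T^*=\Theta\Big(\frac\sigma\gamma\sqrt{\log\frac\sigma\epsilon}\Big).$$
*The schedule of Corollary 5(ii) attains this order. Vanilla Langevin needs time $\Omega(\sigma^2/\gamma)$ in the worst case.*

*Proof.* In this range, the parameter of Corollary 5 satisfies $\kappa\le\sigma$ and $\log(2/\epsilon)\le\kappa\sigma$. This gives the upper bound. If the pair of Theorem 8 reaches precision $\epsilon$ at time $T$, then either $T>c\sigma^2/\gamma$ or $C(\gamma T/\sigma)^2\ge\log(c\sigma^2/\epsilon)$. Each alternative gives the lower bound. The last claim is Theorem 8(ii). ∎

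## 6 Conclusion

The variance of the log-likelihood ratio determines the worst-case error of tempered Langevin dynamics exactly under a uniform log-Sobolev inequality. Under a uniform Poincaré inequality it determines the optimal time up to constants, and tempering then gives a nearly quadratic gain. Two questions remain. Our discrete-time bound still uses log-Sobolev inequalities. Also, the potentials in Theorem 8 do not have globally Lipschitz gradients, and we have not determined the optimal time under an additional smoothness bound.

## Appendix A. Convergence under log-Sobolev inequalities

### A.1 Reduction to staircases

A *staircase* is a non-decreasing, right-continuous schedule with finitely many values. Fix $T$ and put $t_i=iT/n$. Choose $s_i\in[t_{i-1},t_i]$ at which $\alpha$ is at least its mean over that interval, and set $\lambda^n=\lambda_{s_i}$ on $[t_{i-1},t_i)$. Then (F1) and (F2) apply on step $i$ with $\int_{t_{i-1}}^{t_i}\alpha$ in place of $\alpha t$. In Appendix B we make the same choice with $\gamma$ and (F3).

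The schedules $\lambda^n$ converge uniformly to $\lambda$. Drive all processes by the same initial point and Brownian motion. Grönwall's lemma, on a compact neighbourhood of the path of $X$, gives $X^n_T\to X_T$ almost surely. Since KL and $R_q$ are weakly lower semicontinuous, upper bounds for staircases pass to the limit.

### A.2 Proof of Theorem 1(i) and (ii)

**Step 1: changing the temperature.**

**Lemma 10.** *Let $\eta_0\le\eta\le\lambda\le\lambda'\le1$. If $\mathrm{KL}(p,\mu_\lambda)\le B(\eta,\lambda)$, then $\mathrm{KL}(p,\mu_{\lambda'})\le B(\eta,\lambda')$.*

*Proof.* Assume $\lambda<\lambda'$. If $\eta=\lambda$, then $p=\mu_\lambda$ and (3) applies. Otherwise $\psi$ is finite near $\lambda$, so the Donsker–Varadhan inequality gives $\ell\in L^1(p)$. On $[\eta,1]$, the function
$$\Delta(\beta):=\mathrm{KL}(p,\mu_\beta)-B(\eta,\beta)=\mathrm{KL}(p,\mu_\lambda)-(\beta-\lambda)\mathbb E_p\ell+\psi(\beta)-\psi(\lambda)-B(\eta,\beta)$$
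is continuous, and $\Delta''=I-\bar I\le0$. As $\Delta(\eta)\ge0\ge\Delta(\lambda)$, concavity gives $\Delta(\lambda')\le0$. ∎

For constant $\bar I$, this is a one-sided form of Glaeser's inequality for the square root of a non-negative function.

**Step 2: running the dynamics.** The equation in (4) reads $\dot\eta=\alpha\,\Gamma(\eta,\lambda)$, where
$$\Gamma(\eta,\lambda)=\frac{2(\lambda-\eta)_+}{\bar I(\eta)}\int_0^1(1-r)\,\bar I\big(\eta+r(\lambda-\eta)\big)\,dr.$$
This function is Lipschitz on $[\eta_0,1]^2$ and vanishes for $\eta\ge\lambda$. So there is a unique solution, and $\eta_0\le\eta_t\le\lambda_t$. The solutions $\eta^n$ driven by $(\alpha,\lambda^n)$ converge uniformly to $\eta$.

We claim that $\mathrm{KL}(p^n_t,\mu_{\lambda^n})\le B(\eta^n_t,\lambda^n)$ at both ends of every step. Lemma 10 preserves this inequality at each change of level, including the first one from $\lambda_0$. Within step $i$, we have $\frac d{dt}B(\eta^n_t,\lambda^n)=-2\alpha_tB(\eta^n_t,\lambda^n)$. The right side is therefore multiplied by exactly $\exp(-2\int_{t_{i-1}}^{t_i}\alpha)$. By (F1), the left side is multiplied by at most that factor.

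**Step 3: conclusion.** Apply Lemma 10 once more with $\lambda'=1$, and let $n\to\infty$. This proves (i).

For (ii), take $\bar I\equiv\sigma^2$ and $\eta_0=\lambda_0-\sqrt{2K_0}/\sigma$. Then $B(\eta,\lambda)=\sigma^2(\lambda-\eta)^2/2$ and $\dot\eta=\alpha(\lambda-\eta)$. Hence $1-\eta_t=(\lambda_0-\eta_0)e^{-\int_0^t\alpha}+H_t$. ∎

### A.3 Proof of Theorem 1(iii)

**Lemma 11.** *Let $\rho>0$ and $I\le\sigma^2$ on $[\eta-\rho,1]$. For $\beta\in(\eta,1]$, put $q_\beta=1+\rho/(\beta-\eta)$. Then*
$$N(\beta):=\log\|p/\mu_\beta\|_{L^{q_\beta}(\mu_\beta)}-\tfrac12\sigma^2\rho(\beta-\eta)$$
*is non-increasing in $\beta$. If $p=\mu_\eta$, then $N\le0$.*

*Proof.* Let $\zeta=\eta-\rho$, so that $\zeta=q_\beta\eta+(1-q_\beta)\beta$. Let $\Psi(\beta)=\psi(\beta)-\sigma^2\beta^2/2$, which is concave. Since $\mu_\eta^{q_\beta}\mu_\beta^{1-q_\beta}$ is proportional to $\mu_\zeta$, substitution gives
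$$N(\beta)=\log\|p/\mu_\eta\|_{L^{q_\beta}(\mu_\zeta)}+\Big[\Psi(\zeta)+\rho\,\frac{\Psi(\beta)-\Psi(\zeta)}{\beta-\zeta}-\Psi(\eta)\Big].$$
The first term is non-increasing because $q_\beta$ decreases. The bracket is non-positive and non-increasing by concavity. ∎

For a staircase, let $\dot\eta=\alpha(\lambda-\eta)$ with $\eta_0=0$, and put $\rho_t=(q-1)(1-\eta_T)e^{-\int_t^T\alpha}$. Then $\eta_t-\rho_t\ge1-q$. We follow $N(\lambda_t)$, with parameters $(p_t,\eta_t,\rho_t)$.

Until the first positive level we have $p_t=\nu$ and $\eta_t=0$, so $N\le0$ on entering that level. Changes of level do not increase $N$, by Lemma 11. Over a step, $\rho_t(\lambda-\eta_t)$ is constant and $\rho_t/(\lambda-\eta_t)$ is multiplied by $e^{2\int\alpha}$. So $N$ does not increase over the step, by (F2).

A final change to $\beta=1$, where $q_\beta=q$, gives $R_q(p_T,\pi)\le q\sigma^2(1-\eta_T)^2/2$. Passing to the limit proves (6). ∎

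### A.4 Proof of Theorem 4

Under the stated hypotheses, [13, Lemma 3] gives
$$\mathrm{KL}(p_j,\mu_{\lambda_j})\le e^{-\alpha_jh_j}\,\mathrm{KL}(p_{j-1},\mu_{\lambda_j})+6dh_j^2L_j^2.$$
Let $D_0=0$ and $D_j=e^{-\alpha_jh_j/2}(D_{j-1}+\lambda_j-\lambda_{j-1})$, so that $D_j\le\lambda_j-\lambda_0$. We show by induction that
$$\sqrt{\mathrm{KL}(p_j,\mu_{\lambda_j})}\le\sqrt{E_j}+\sigma D_j/\sqrt2.$$

Assume this at $j-1$. Apply Lemma 10 with $\bar I\equiv\sigma^2$ and $\eta=\lambda_{j-1}-D_{j-1}-\sqrt{2E_{j-1}}/\sigma$, which lies in the assumed interval. Together with the one-step bound, this gives
$$\mathrm{KL}(p_j,\mu_{\lambda_j})\le\Big(\sqrt{e^{-\alpha_jh_j}E_{j-1}}+\frac{\sigma D_j}{\sqrt2}\Big)^2+6dh_j^2L_j^2\le\Big(\sqrt{E_j}+\frac{\sigma D_j}{\sqrt2}\Big)^2.$$
Finally, apply Lemma 10 at $j=k$ with $\lambda'=1$. ∎

## Appendix B. Convergence under Poincaré inequalities

We prove Theorem 3 using the staircases of A.1. Put $\beta_0=0$, $\beta_i=\lambda_{s_i}$ and $\tau_i=\int_{t_{i-1}}^{t_i}\gamma$. Append a step of duration zero, with $\beta_{n+1}=1$, $t_{n+1}=T$ and $\tau_{n+1}=0$. The increments $\delta_i=\beta_i-\beta_{i-1}$ tend to zero uniformly, so we may assume $\delta_i\le\rho:=\kappa/\sigma$. Write $\mathbb E_i$ for expectation under $\mu_{\beta_i}$, and $P^{(i)}$ for the Markov operator of step $i$.

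Define
$$w_i=\mu_{\beta_{i-1}}/\mu_{\beta_i},\qquad M_i=e^{\kappa\sigma\delta_i+\sigma^2\delta_i^2/2},\qquad\bar w_i=w_i\wedge M_i,$$
and let $g_0=1$ and $g_i=P^{(i)}(g_{i-1}\bar w_i)$. By induction, $g_i\mu_{\beta_i}\le p^n_{t_i}$ as measures. Let $m_i\le1$ and $y_i$ be the mean and standard deviation of $g_i$ under $\mu_{\beta_i}$.

**Step 1: the retained mass.** Write
$$g_{i-1}\bar w_i-m_{i-1}=(g_{i-1}-m_{i-1})\bar w_i+m_{i-1}(\bar w_i-1).$$
Since $\bar w_i^2\le M_iw_i$, the first term has $L^2(\mu_{\beta_i})$ norm at most $\sqrt{M_i}\,y_{i-1}$. For the second term,
$$\mathbb E_i(\bar w_i-1)^2\le\mathbb E_i(w_i-1)^2=e^{\psi(\beta_{i-1}-\delta_i)-2\psi(\beta_{i-1})+\psi(\beta_i)}-1\le e^{\sigma^2\delta_i^2}-1.$$
By (F3),
$$y_i\le e^{-\tau_i}\Big(\sqrt{M_i}\,y_{i-1}+\sqrt{e^{\sigma^2\delta_i^2}-1}\Big).$$
Unroll this recursion and use $\sum_i\delta_i^2\to0$. Uniformly in $i$,
$$y_i\le(1+o(1))\,\sigma\sum_{j\le i}\delta_j\exp\Big(\frac{\kappa\sigma}2(\beta_i-\beta_j)-\sum_{k=j}^i\tau_k\Big)=y(t_i)+o(1).\tag{9}$$

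**Step 2: the discarded mass.** Let $Z=(\psi'(\beta_{i-1})-\ell)/\sigma$. The bound on $\psi''$ gives
$$\log(w_i/M_i)\le\sigma\delta_i(Z-\kappa),\qquad\mathbb E_{i-1}e^{\kappa Z}\le e^{\kappa^2/2}.$$
Since $x_+^2\le e^x$, we get $\kappa^2\,\mathbb E_{i-1}(Z-\kappa)_+^2\le e^{-\kappa^2/2}$. By $1-1/x\le\log x$ and Cauchy–Schwarz,
$$m_{i-1}-m_i=\mathbb E_{i-1}\big[g_{i-1}(1-M_i/w_i)_+\big]\le(1+y_{i-1})\,\frac{\sigma\delta_i}\kappa\,e^{-\kappa^2/4}.$$
With $Y=1\vee\max_iy_i$, the total discarded mass satisfies
$$\omega:=1-m_{n+1}\le2Y\sigma\kappa^{-1}e^{-\kappa^2/4}.\tag{10}$$

**Step 3: conclusion.** Write $m=m_{n+1}$ and $p^n_T=g_{n+1}\pi+\omega\tilde p$, where $\tilde p\le p^n_T/\omega$ is a probability measure. The last term is absent if $\omega=0$. By convexity of KL and $\mathrm{KL}\le R_2$,
$$\mathrm{KL}(p^n_T,\pi)\le m\log(1+y_{n+1}^2/m^2)+\omega\,\mathrm{KL}(\tilde p,\pi).$$
The first term is at most $y_{n+1}^2+2m\log(1/m)\le y_{n+1}^2+2\omega$.

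The staircase bound of A.3 with $\alpha\equiv0$ uses no functional inequality. It gives $R_{1+\rho}(p^n_T,\pi)\le(1+\rho)\sigma^2/2$. Hence
$$\mathrm{KL}(\tilde p,\pi)\le R_{1+\rho}(\tilde p,\pi)\le\frac{\sigma(\sigma+\kappa)}2+\Big(1+\frac\sigma\kappa\Big)\log\frac1\omega.$$
Using (10), $\kappa\ge2$ and $\omega\log(1/\omega)\le\sqrt\omega$, we obtain
$$\mathrm{KL}(p^n_T,\pi)-y_{n+1}^2\le Y\Big(2\sigma+\frac{\sigma^3}2+\sigma^2+\Big(1+\frac\sigma2\Big)\sqrt\sigma\Big)e^{-\kappa^2/8}\le Y(1+\sigma)^3e^{-\kappa^2/8}.$$
Letting $n\to\infty$ and using (9) proves (7).

If $\kappa\sigma\dot\lambda\le\gamma$, then $y(t)\le\sigma\int_0^t\dot\lambda_se^{-\frac12\int_s^t\gamma}ds\le2/\kappa\le1$. This proves (8). ∎

## Appendix C. Consequences of smoothness and dissipativity

Put $a=a_\nu\wedge a_\pi$ and $b=b_\nu+b_\pi$. Both potentials have their minimizers in $\{\|x\|^2\le b/a\}$. So, for some constant $\ell_0$,
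$$|\ell-\ell_0|\le L(\|x\|^2+D),\qquad\|\nabla\ell\|^2\le2L^2(\|x\|^2+D).\tag{11}$$
Both potentials grow quadratically, so $\psi$ is finite and smooth near $[0,1]$. Also $I>0$ there, because $\nu\ne\pi$.

### C.1 Proof of Proposition 2

For $\beta\in[0,1]$, integration by parts and dissipativity give
$$\mathbb E_{\mu_\beta}\|x\|^2\le D,\qquad\mathbb E_{\mu_\beta}\|x\|^4\le\frac{d+2+b}aD\le3D^2.$$
By (11), $J=\mathbb E_\pi\ell-\mathbb E_\nu\ell\le4LD\le A$ and $\sqrt{I(\beta)}\le(1+\sqrt3)LD\le A$.

Next, $\partial_\lambda B(\eta,\lambda)=\int_\eta^\lambda I\le J$. So $k_t=B(\eta_t,\lambda_t)$ satisfies
$$k_0=\mathrm{KL}(\nu,\mu_{\lambda_0}),\qquad\dot k_t\le-2\alpha_tk_t+J\dot\lambda_t,\qquad B(\eta_t,1)\le k_t+J(1-\lambda_t).$$
Grönwall's lemma concludes the proof. ∎

### C.2 Proof of Proposition 6

We may assume that $A$ and $\mathrm{KL}(p_0,\pi)$ are finite, and work with staircases. Itô's formula and dissipativity give $\mathbb E_{p_t}\|x\|^2\le\mathbb E_{p_0}\|x\|^2+D$. By (11), $\mathbb E_{p_t}\|\nabla\ell\|^2\le M^2:=LA$.

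Within a step, $K_t:=\mathrm{KL}(p_t,\pi)=\mathrm{KL}(p_t,\mu_\lambda)-(1-\lambda)\mathbb E_{p_t}\ell-\psi(\lambda)$. By (F1) and the Fokker–Planck equation, for almost every $t$,
$$\dot K_t=-\mathbb E_{p_t}\Big\langle\nabla\log\frac{p_t}{\mu_\lambda},\nabla\log\frac{p_t}\pi\Big\rangle\le-F^2+(1-\lambda)MF,\qquad F:=\sqrt{\mathrm{FD}(p_t,\pi)}\ge\sqrt{2\alpha K_t}.$$
The right side decreases in $F$ for $F\ge(1-\lambda)M/2$. Hence $y=\sqrt{2\alpha K}/M$ satisfies $\dot y\le-\alpha(y-(1-\lambda))$ whenever $y>1-\lambda$.

Let $z$ solve the corresponding equality, with $z_0=y_0+1-\lambda_0$. Since $\lambda$ is non-decreasing, $z_t\ge1-\lambda_t$, and comparison gives $y\le z$. In the limit of staircases,
$$z_t=e^{-\alpha t}y_0+1-\lambda_t+\int_0^t\dot\lambda_se^{-\alpha(t-s)}ds.$$
This is the claimed bound. ∎

## Appendix D. Lower bounds

We prove Theorem 8. Dilating space multiplies time and Poincaré constants by the same factor and preserves $I$. It therefore suffices to treat $\gamma=1/27$.

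### D.1 The example and its Poincaré constant

Let $S=\sigma/\sqrt2$. A parameter $\delta\in(0,1]$, depending only on $\sigma$, is fixed in D.3. Identify $\mathbb R^4$ with $\mathbb R\times\mathbb R\times\mathbb C$, write $r=x-u$, and define
$$\Phi(x,u,\xi)=\big(x,\ \delta u,\ \delta re^{ix/\delta}+\delta^2\xi\big).$$
This is a smooth diffeomorphism with constant Jacobian. Let $m_\theta=\mathcal N((\theta,\theta,0),\mathrm I_4)$, and set
$$\nu=\Phi_\#m_0,\qquad\pi=\Phi_\#m_S.$$
We use $(x,u,\xi)$ as coordinates, while $\nabla$ and $\Delta$ always refer to the Euclidean coordinates on the image. Then $\ell=S(x+u)-S^2$, $\mu_\beta=\Phi_\#m_{S\beta}$ and $I\equiv\sigma^2$. Moreover,
$$\partial_x\Phi=\big(1,0,(\delta+ir)e^{ix/\delta}\big),\qquad\|\partial_x\Phi\|^2\le2+r^2,\qquad\|\partial_u\Phi\|=\sqrt2\,\delta.\tag{12}$$

The function $V_\nu=(x^2+u^2+|\xi|^2)/2$ is proper and satisfies $\Delta V_\nu\le C_\delta(1+V_\nu)$. The vector $\nabla\ell$ is constant. Applied to $V_\nu$, the generator of (1) gives at most $\Delta V_\nu+\|\nabla\ell\|^2/4$. So no schedule causes explosion.

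**Lemma 12.** *$C_P(\mu_\beta)\le27$ for all $\beta\in\mathbb R$.*

*Proof.* Let $f\in C_c^\infty$, $z=x-S\beta$ and $\bar f(z)=\mathbb E[f\mid z]$. The Gaussian Poincaré inequality in $(u,\xi)$ gives $\mathrm{Var}f\le3\,\mathbb E\|\nabla f\|^2+\mathrm{Var}\bar f$. By (12) and Cauchy–Schwarz,
$$\bar f'(z)^2\le(3+z^2)\,\mathbb E\big[\|\nabla f\|^2\mid z\big].$$

We finish with Hardy's argument. Let $\varphi$ be the normal density and $\varrho(z)=\varphi(z)^{-1}\int_z^\infty\varphi$. For $z>0$ we have $\varrho(z)\le\min(1.26,1/z)$, so $(3+z^2)\varrho^2\le6$. With $g=\bar f-\bar f(0)$, integration by parts gives $\int_0^\infty g^2\varphi=2\int_0^\infty gg'\varrho\varphi$. Hence $\int_0^\infty g^2\varphi\le4\int_0^\infty g'^2\varrho^2\varphi$. Adding the negative half-line yields $\mathrm{Var}\bar f\le24\,\mathbb E\|\nabla f\|^2$. ∎

### D.2 Reduction to one dimension

For small $\delta$, the coordinates $u$ and $\xi$ are fast and can be averaged out. In this appendix, put
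$$a(z)=\mathbb E\frac1{1+(z-G)^2},\qquad b(z)=a'(z)-za(z),\qquad\mathcal L_\theta\phi=a(x-\theta)\phi''+b(x-\theta)\phi'.$$
We have $a(z)\asymp(1+z^2)^{-1}$. Also $|a^{(k)}|\le C_ka$, because $(1+r^2)^{-1}$ has this property. So $\sqrt a$ and $b$ are bounded together with all their derivatives, and for a universal $C_0$,
$$a(z)+|b(z)|\le\frac{C_0}{1+|z|}.\tag{13}$$

The next lemma uses the perturbed test function method [14]. Its error is uniform over schedules.

**Lemma 13.** *Take a staircase on $[0,T]$ with $T\le\sigma^2$. Put $\theta_t=S\lambda_t$, and let $x_t$ be the first coordinate of $X_t$. Suppose that, apart from finitely many times, the functions $\phi,\partial_x\phi,\partial_x^2\phi,\partial_t\phi,\partial_t\partial_x\phi$ of $(t,x)$ are continuous and bounded by $K$, and*
$$\partial_t\phi+\mathcal L_{\theta_t}\phi\ge0.$$
*At the remaining times, suppose that $\phi$ only jumps upward, and that the sup norms of the jumps of $\partial_x\phi$ sum to at most $K$. Then*
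$$\mathbb E\phi(T,x_T)\ge\mathbb E\phi(0,x_0)-C_\sigma K\delta,$$
*where $C_\sigma$ depends only on $\sigma$.*

*Proof.* **Step 1: a priori estimates.** By Lemma 10 and (F1), $\mathrm{KL}(p_t,\mu_{\lambda_t})\le\sigma^2\lambda_t^2/2$. At level $\lambda$, this divergence therefore equals $\sigma^2(\lambda-\eta)^2/2$ for some $\eta\in[0,\lambda]$. By Lemma 10, a change to level $\lambda'$ increases it by at most $\sigma^2(\lambda'^2-\lambda^2)/2$. Summing (F1) over the steps gives
$$\int_0^T\mathrm{FD}(p_t,\mu_{\lambda_t})\,dt\le\sigma^2/2.\tag{14}$$
For $U=1+|x-\theta_t|+|\xi|$, the Donsker–Varadhan inequality gives $\mathbb E_{p_t}U^2\le C\sigma^2$.

Finally, $f=p_t/\mu_{\lambda_t}$ belongs to every $L^q(\mu_{\lambda_t})$ with $q<\infty$. Indeed, the steps contract these norms, and the density ratios between levels have all moments.

**Step 2: a corrected test function.** Write $\phi'=\partial_x\phi$ and set
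$$\tilde\phi=\phi+\delta^2\langle k,\xi\rangle,\qquad k=\phi'\,\frac r{1+r^2}\,ie^{ix/\delta},$$
with the real inner product on $\mathbb C$. In Euclidean coordinates $(X_1,X_2,w)$ we have $\delta^2\xi=w-F$, where $F=\delta re^{ix/\delta}$. Also
$$\partial_{X_1}F=(\delta+ir)e^{ix/\delta},\qquad\partial_{X_2}F=-e^{ix/\delta},\qquad|\partial_{X_j}k|\le CK/\delta.$$
It follows that
$$\nabla_w\tilde\phi=k,\qquad\partial_{X_1}\tilde\phi=\frac{\phi'}{1+r^2}+O(K\delta|\xi|),\qquad\partial_{X_2}\tilde\phi=O(K\delta|\xi|).$$
By (12), this says
$$\nabla\tilde\phi=\frac{\phi'}{1+r^2}\,\partial_x\Phi+O(K\delta U).\tag{15}$$

**Step 3: averaging.** Within a step, $\tilde\phi$ and $f$ lie in the domain of the Dirichlet form, so
$$\frac d{dt}\mathbb E_{p_t}\tilde\phi=\mathbb E_{p_t}\partial_t\tilde\phi-\int\langle\nabla\tilde\phi,\nabla f\rangle\,d\mu_\lambda.$$
Use (15) and $\langle\partial_x\Phi,\nabla f\rangle=\partial_xf$, and integrate by parts in $x$ against $m_\theta$. This gives
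$$-\int\langle\nabla\tilde\phi,\nabla f\rangle\,d\mu_\lambda=\int\Lambda f\,dm_\theta+O(K\delta)\int U\|\nabla f\|\,d\mu_\lambda,$$
where
$$\Lambda=\partial_x\Big(\frac{\phi'}{1+r^2}\Big)-\frac{(x-\theta)\phi'}{1+r^2}.$$

We have $|\Lambda|\le CK(1+|x-\theta|)$, and the average of $\Lambda$ over $u\sim\mathcal N(\theta,1)$ is $\mathcal L_\theta\phi$. Apply the Gaussian $L^1$ Poincaré inequality $\mathbb E_u|f-\mathbb E_uf|\le C\,\mathbb E_u|\partial_uf|$, followed by (12):
$$\Big|\int(\Lambda-\mathcal L_\theta\phi)f\,dm_\theta\Big|=\Big|\int\Lambda\,(f-\mathbb E_uf)\,dm_\theta\Big|\le CK\delta\int U\|\nabla f\|\,d\mu_\lambda.$$
By Cauchy–Schwarz, $\int U\|\nabla f\|\,d\mu_\lambda\le C\sigma\sqrt{\mathrm{FD}(p_t,\mu_\lambda)}$. By (14), its integral over $[0,T]$ is at most $C\sigma^3$.

The corrector $\tilde\phi-\phi$ also contributes through its time derivative, its jumps and its end values. These terms total at most $CK\delta^2(1+T)\sigma$. Integrating in time and using the sign conditions on $\phi$ proves the lemma. ∎

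### D.3 Proof of Theorem 8

Let $\chi(z)=(1-e^z)_+^5$. This function is $C^4$ with bounded derivatives, takes values in $[0,1]$, vanishes for $z\ge0$, and satisfies $\chi'\le0$ and $\chi''\ge\chi'$.

Consider a front $z_t$ moving at constant speed $v>0$, with $z_t\le\theta_t-C_0/v$. For $\phi=\chi(x-z_t)$, estimate (13) gives
$$\partial_t\phi+\mathcal L_{\theta_t}\phi\ge|\chi'(x-z_t)|\,\big(v-a(x-\theta_t)-b(x-\theta_t)\big)\ge0.\tag{16}$$

**Step 1: an arbitrary staircase.** Put $v=S/(2T)$, $R=C_0/v$ and $\theta_{0-}=0$. As in the rising sun lemma, let $t_0$ minimize the lower semicontinuous function $t\mapsto\theta_{t-}-vt$ on $[0,T]$. Define
$$z_t=\theta_{t_0-}+v(t-t_0)-R.$$
Minimality gives $z_t\le\theta_t-R$. The minimum is non-positive, so $z_T\le vT=S/2$.

Let $Q_s$ be the semigroup of $dZ=b(Z)\,dt+\sqrt{2a(Z)}\,dW$. It preserves $\mathcal N(0,1)$. It also preserves non-increasing functions, because one-dimensional solutions driven by the same noise stay ordered. Since the coefficients have bounded derivatives of all orders, $Q_s$ is bounded on $C_b^4$, uniformly for $s\le\sigma^2$. With $\chi_R=\chi(\cdot+R)$, set
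$$\phi(t,x)=\begin{cases}(Q_{t_0-t}\chi_R)(x-\theta_t),&t<t_0,\\ \chi(x-z_t),&t\ge t_0.\end{cases}$$

Before $t_0$, we have $\partial_t\phi+\mathcal L_{\theta_t}\phi=0$ within steps, and $\phi$ increases when $\theta$ jumps. The jumps of $\partial_x\phi$ total at most $S\sup|\partial_x^2\phi|$. There is no jump at $t_0$, and (16) applies afterwards. So Lemma 13 holds with $K$ depending only on $\sigma$.

We have $\phi(0,\cdot)\ge Q_{t_0}\chi_R$, $\phi(T,x)\le\mathbf 1_{\{x\le S/2\}}$ and $x_0\sim\mathcal N(0,1)$. Therefore
$$P:=\mathbb P(x_T\le S/2)\ge\mathbb E\chi(G+R)-C_\sigma\delta\ge c_1e^{-R^2}-C_\sigma\delta,$$
where we used $\mathbb E\chi(G+R)\ge\chi(-1)\,\mathbb P(G\le-R-1)$, and $c_1$ is universal.

For $T\le c\sigma^2$ with $c$ small, $R=2C_0T/S\le S/8$. Fix $\delta$ so that $C_\sigma\delta\le\frac12c_1e^{-S^2/64}$. Then
$$P\ge\tfrac12c_1e^{-R^2}.\tag{17}$$
This choice of $\delta$ depends on neither the schedule nor $T$. Since $\{x\le S/2\}$ is closed, A.1 and the portmanteau theorem extend (17) to absolutely continuous schedules.

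**Step 2: from lost mass to KL.** We have $\pi(x\le S/2)\le e^{-S^2/8}$. Data processing and $(1-P)\log(1-P)\ge-P$ give
$$\mathrm{KL}(p_T,\pi)\ge P\big(S^2/8+\log P-1\big).\tag{18}$$
By (17) and $R\le S/8$, the right side is at least $PS^2/16$ when $\sigma$ is large. Inserting (17) with $R=2C_0T/S$ proves (i).

**Step 3: vanilla Langevin.** Here $\theta_t\equiv S$. Take $v=S/(4T)$ and $z_t=S/4+vt\le S/2$. For $T\le S^2/(8C_0)$ we have $z_t\le S-C_0/v$, so (16) holds on all of $[0,T]$. Lemma 13, with the constant $C_\sigma$ above chosen to cover this test function too, gives
$$P\ge\mathbb E\chi(G-S/4)-C_\sigma\delta\ge\tfrac14$$
when $\sigma$ is large. Now (18) proves (ii). ∎
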